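\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\mA}{{\rm A}}
\newcommand{\mC}{{\rm C}}
\newcommand{\mD}{{\rm D}}
\newcommand{\mI}{{\rm I}}
\newcommand{\mL}{{\rm L}}
\newcommand{\mP}{{\rm P}}
\newcommand{\mQ}{{\rm Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{{\cal T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Variance Bounds for Privacy-Preserving\\ Distributed Optimisation using Asynchronous PDMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace perturbation protects private data in distributed optimisation by starting the primal-dual method of multipliers (PDMM) from a random point. The method relies on part of this noise surviving the iterations. For stochastic updates with equal probabilities, the surviving variance is known to be at least that of an averaged synchronous scheme. In this paper we show that asynchronous schemes retain strictly more, and we determine how much. For quadratic cost functions we derive a lower bound that is best possible on every graph and at every iteration. In the limit it equals $2/(2-\theta)$ times the known bound, where $\theta\in(0,1]$ is the averaging parameter. For arbitrary convex costs we obtain a factor that is optimal for $\theta=1$, is within $5\%$ of optimal otherwise, and persists for unequal update probabilities. Finally, for data that enter the costs linearly, we compute the information loss over the complete run. When increments are transmitted, this loss does not depend on the schedule. When primal variables are broadcast and $\theta=1$, an asynchronous scheme needs exactly half the noise variance of a synchronous one.
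\end{abstract}

\section{Introduction}

Many estimation and learning tasks are carried out by networks of devices, each of which holds part of the data and communicates with its neighbours only. Such devices rarely share a clock, so that the algorithms they run should allow for asynchronous updates. In addition, the local data are often confidential, while the exchanged messages depend on them.

The messages can be protected by homomorphic encryption \cite{zhang19}, at the price of expensive operations in every iteration. Information-theoretic methods avoid this cost, and three families are in common use. First, differential privacy \cite{dwork,nozari} withstands a coalition of all other nodes but perturbs the solution. Second, one can mask the cost functions with random terms that sum to zero \cite{gade}. For Gaussian masks, Gupta et al.\ \cite{gupta} bound the leakage in terms of the Laplacian of the honest nodes. Third, subspace perturbation \cite{li20,li22} needs no separate masking step, since it only randomises the initial auxiliary variables of PDMM. For synchronous updates, its leakage over a complete run is analysed in \cite{adqsp,yu}.

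Subspace perturbation was extended to stochastic updates by Jordan, Li and Heusdens \cite{jlh}. Assuming equal update probabilities, they bound the surviving noise variance from below by that of an averaged synchronous scheme. To our knowledge this is the best bound available. Their simulations show a larger variance for asynchronous updates, which the bound does not explain. It also remains open what happens for unequal probabilities, and whether a larger variance means that less information is revealed over a complete run.

In this paper we address these three questions. Theorem~\ref{thm:main} quantifies the additional variance, and does so optimally for quadratic costs, which include averaging and linear regression. Theorem~\ref{thm:nonuniform} shows that the gain persists for unequal activation probabilities, and Theorem~\ref{thm:any} treats arbitrary schedules. Theorem~\ref{thm:info} gives the exact information loss and shows that the benefit of asynchrony depends on the message format. Our starting point is the recursion for the conditional mean in \cite{jlh}. We add to it the variance caused by the random schedule, in the way the drift of the average is studied for randomised gossip \cite{ff,fh}. The main new ingredient is a lower bound on this variance that does not depend on the costs or on the graph.

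\section{Notations and problem statement}

Let ${\cal G}=({\cal V},{\cal E})$ be a connected undirected graph with at least two nodes. Node $i$ has neighbours ${\cal N}_i$ and degree $d_i$. A variable $z_{i|j}$ belongs to edge $(i,j)$ and is held by node $i$. Iteration indices are written as superscripts, and random variables as capitals. For symmetric matrices, ${\rm A}\succeq{\rm B}$ means that ${\rm A}-{\rm B}$ is positive semidefinite. We put $0^0=1$.

The network has to solve
\begin{equation}
\begin{array}{ll}
\text{minimise} & \sum_{i\in{\cal V}} f_i(x_i)\\[1mm]
\text{subject to} & \mA_{ij}x_i+\mA_{ji}x_j=0,\quad (i,j)\in{\cal E},
\end{array}
\end{equation}
where $x_i\in\mathbb{R}^q$, the $f_i$ are closed, convex and proper (CCP), and $\mA_{ij}=-\mA_{ji}=\mI$ for $i>j$. We call $f_i$ \emph{quadratic} if it is a convex polynomial of degree at most two, possibly restricted to an affine subspace.

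The function $f_i$ depends on the private data $s_i$ of node $i$. Until Section~\ref{sec:info} the data are fixed. If they are random and independent of the initialisation and the schedule, our covariance bounds hold conditionally on the data, and hence also for the second moments.

\section{Background}

In this section we recall the update equations and specify what the adversary observes. More details on PDMM can be found in \cite{zh18,sherson}.

\subsection{PDMM}

The auxiliary vector $z$ has two entries $z_{i|j},z_{j|i}\in\mathbb{R}^q$ per edge. Define $\mC$ and $\mP$ by $(\mC x)_{i|j}=\mA_{ij}x_i$ and $(\mP z)_{i|j}=z_{j|i}$. For $c>0$ and $\theta\in(0,1]$, stochastic PDMM is given by
\begin{align}
x_i^{(k+1)}&=\arg\min_{x_i}\Big(f_i(x_i)+(\mC^\top z^{(k)})_i^\top x_i+\frac{cd_i}{2}\|x_i\|^2\Big),\label{eq:x}\\
z^{(k+1)}&=z^{(k)}+\theta\, U^{(k+1)}\big((\mP-\mI)z^{(k)}+2c\mP\mC x^{(k+1)}\big).\label{eq:z}
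\end{align}
Here $(\mC^\top z)_i=\sum_{j\in{\cal N}_i}\mA_{ij}z_{i|j}$, and the diagonal matrix $U^{(k+1)}$ multiplies entry $j|i$ by $U_{j|i}^{(k+1)}\in\{0,1\}$. The map $\cT:z^{(k)}\mapsto\mP z^{(k)}+2c\mP\mC x^{(k+1)}$ is nonexpansive \cite{sherson}. For convergence results we refer to \cite{jsh,bastianello}.

We call $(U^{(k)})_{k\geq1}$ the \emph{schedule}. It is \emph{node-wise} if $U_{j|i}=U_i$ for all $j\in{\cal N}_i$, and node $i$ is then \emph{active} when $U_i=1$. An active node $i$ reads the entries $z_{i|j}$ and updates the entries $z_{j|i}$. A node-wise schedule is \emph{asynchronous} if two neighbours are never active in the same iteration. The \emph{synchronous} schedule is $U^{(k)}=\mI$.

Throughout, $Z^{(0)}$ has zero mean and covariance $\sigma^2\mI$. Since $\cT$ is nonexpansive, all iterates have finite second moments.

\subsection{Threat model and privacy metric}

As in \cite{jlh}, a set ${\cal V}_c$ of corrupt nodes follows the protocol and colludes with an eavesdropper on all links. The other nodes form the honest set ${\cal V}_h$, and an edge is honest if both its ends are. The initial values on an edge are shared securely between its two ends, which both keep track of the two entries. All later messages are public.

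We consider two message formats. With \emph{increments}, node $i$ sends $z_{j|i}^{(k+1)}-z_{j|i}^{(k)}$ to node $j$ whenever $U_{j|i}^{(k+1)}=1$. With \emph{broadcasts}, the schedule is node-wise and an active node sends $x_i^{(k+1)}$.

The \emph{view} ${\cal O}_k$ consists of the data of the corrupt nodes, the initial values on their edges, and the schedule and all messages up to iteration $k$. The information loss of an honest node $i$ is the mutual information $I(S_i;{\cal O}_k)$.

\section{Privacy preservation}

Subspace perturbation is based on the subspace $\Psi^\perp=\ker(\mC^\top)\cap\ker((\mP\mC)^\top)$. We denote the orthogonal projection onto it by $\Pi$, and write $Z_{\Psi^\perp}=\Pi Z$. In addition, let
\[
\Psi_\pm=\{h\in\ker(\mC^\top):\mP h=\pm h\},
\]
with orthogonal projections $\Pi_\pm$. For synchronous updates, the covariance of $Z^{(k)}_{\Psi^\perp}$ equals $\sigma^2(\Pi_++(1-2\theta)^{2k}\Pi_-)$ \cite{li22}. For an i.i.d.\ schedule that updates every entry with probability $\mu$, the bound of \cite{jlh} reads
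\begin{equation}
{\rm diag}\Big(\E\big(Z^{(k)}_{\Psi^\perp}Z^{(k)\top}_{\Psi^\perp}\big)\Big)\geq\sigma^2\,{\rm diag}\big(\Pi_++(1-2\theta\mu)^{2k}\Pi_-\big).
\label{eq:old}
\end{equation}
For $\theta\mu<1$ the right-hand side tends to $\sigma^2{\rm diag}(\Pi_+)$. In particular, for $\theta=1$ it falls below the synchronous level $\sigma^2{\rm diag}(\Pi_++\Pi_-)$ whenever $\Psi_-\neq\{0\}$.

To go beyond \eqref{eq:old} we need the following properties.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{itemize}
\item[\rm a)] $\Pi=\Pi_++\Pi_-$, $\;\mP\Pi_\pm=\Pi_\pm\mP=\pm\Pi_\pm$, and $\dim\Psi_+\geq\dim\Psi_-$.
\item[\rm b)] If a diagonal matrix ${\rm W}$ multiplies entry $j|i$ by a number $w_i$ that depends on $i$ only, then $\Pi{\rm W}\mP\mC=0$.
\item[\rm c)] Let $y=\mP y$. Replace $z^{(0)}$ by $z^{(0)}-y$, and each $f_i(x_i)$ by $f_i(x_i)+(\mC^\top y)_i^\top x_i$. For every schedule, this replaces $z^{(k)}$ by $z^{(k)}-y$ and leaves all primal iterates and increments unchanged.
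\item[\rm d)] Let $\theta=1$ and fix an asynchronous schedule that activates every node. Define $\hat z^{(0)}_{i|j}=\hat z^{(0)}_{j|i}=z^{(0)}_{i|j}$, where $i$ is the end of the edge that is active first. The runs started from $z^{(0)}$ and $\hat z^{(0)}$ have the same broadcasts, and the same $z^{(k)}$ once every node has been active.
\end{itemize}
\end{lemma}

\begin{proof}
The subspace $\Psi^\perp$ is invariant under the symmetric involution $\mP$, which gives the identities in a). Per coordinate of $\mathbb{R}^q$, $\Psi_+$ is isomorphic to the kernel of the oriented incidence matrix, which has rank $|{\cal V}|-1$. Likewise, $\Psi_-$ is isomorphic to the kernel of the unsigned incidence matrix, which has rank at least $|{\cal V}|-1$. This completes a).

Item b) holds because ${\rm W}\mP\mC x=\mP\mC x'$ with $x_i'=w_ix_i$. Item c) follows by induction, since the objective in \eqref{eq:x} is unchanged and $(\mP-\mI)y=0$.

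For d), the two runs differ initially only in entries $z_{j|i}$ for which $i$ is active strictly before $j$. As $\theta=1$, node $i$ overwrites such an entry with $z_{i|j}+2c\mA_{ij}x_i$ before node $j$ has read it. By induction, the active nodes read and write the same values in both runs.
\end{proof}

\section{Privacy preservation with stochastic PDMM}

\subsection{Uniform update probabilities}

In this subsection and the next, the schedule is node-wise, i.i.d.\ and independent of $Z^{(0)}$. We call it \emph{uniform} if $\E(U_i)=\mu>0$ for every node and $\E(U_iU_j)=\nu$ for every edge. Activating a single node uniformly at random gives $\mu=1/|{\cal V}|$ and $\nu=0$. Independent activations give $\nu=\mu^2$, and synchronous updates give $\mu=\nu=1$.

Let $\tau=\theta(2-\theta)$, so that $(1-\theta U_j)^2=1-\tau U_j$. For neighbours $i$ and $j$ in a uniform schedule, define
\begin{align*}
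\lambda&=1-2\theta\mu,\\
\omega&=\E\big((1-U_i)(1-\theta U_j)^2\big)=1-\mu-\tau(\mu-\nu),\\
\rho&=\E\big((1-\theta U_i-\theta U_j)^2\big)=1-4\theta\mu+2\theta^2(\mu+\nu).
\end{align*}
The following lemma limits the speed at which the noise can decay in \emph{any} direction, including the directions outside $\Psi^\perp$.

\begin{lemma}\label{lem:floor}\mbox{}
\begin{itemize}
\item[\rm a)] Let the costs be CCP and the entries $Z^{(0)}_{i|j}$ independent. For every vector $g$,
\[
\Var(g^\top Z^{(k)})\geq\sigma^2\sum_{i\in{\cal V}}\sum_{j\in{\cal N}_i}\omega_{i|j}^k\|g_{i|j}\|^2,\qquad\text{where }\omega_{i|j}=\E\big((1-U_i)(1-\tau U_j)\big).
\]
In particular, $\Cov(Z^{(k)})\succeq\sigma^2\omega^k\mI$ for a uniform schedule.
\item[\rm b)] Let the costs be quadratic and the schedule uniform with $\theta(\mu+\nu)\leq\mu$. Then $\Cov(Z^{(k)})\succeq\sigma^2\rho^k\mI$.
\end{itemize}
\end{lemma}

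The condition in b) holds for every $\theta$ if $\nu=0$, and for every uniform schedule if $\theta\leq1/2$.

\begin{proof}
a) Condition on the schedule, and let ${\cal I}$ be the set of nodes that are not active in any of the iterations $1,\ldots,k$. Let ${\cal F}$ be generated by the schedule and the initial entries held by the nodes outside ${\cal I}$. Entry by entry, \eqref{eq:z} reads
\[
Z^{(t+1)}_{i|j}=\big(1-\theta U_j^{(t+1)}\big)Z^{(t)}_{i|j}+\theta U_j^{(t+1)}\big(Z^{(t)}_{j|i}+2c\mA_{ji}X_j^{(t+1)}\big).
\]
For $t<k$, the last term vanishes if $j\in{\cal I}$, and otherwise depends only on entries held by $j$. By induction on $t$, the entries held outside ${\cal I}$ are therefore ${\cal F}$-measurable up to iteration $k$. For $i\in{\cal I}$ it follows that
\[
Z^{(k)}_{i|j}=\prod_{t=1}^k\big(1-\theta U_j^{(t)}\big)\,Z^{(0)}_{i|j}+\text{an ${\cal F}$-measurable term}.
\]
Given ${\cal F}$, the initial entries held in ${\cal I}$ are independent with covariance $\sigma^2\mI$. Hence,
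\[
\Var(g^\top Z^{(k)}\,|\,{\cal F})=\sigma^2\sum_{i\in{\cal V}}\sum_{j\in{\cal N}_i}\|g_{i|j}\|^2\prod_{t=1}^k\big(1-U_i^{(t)}\big)\big(1-\tau U_j^{(t)}\big).
\]
Taking expectations and applying the law of total variance proves a).

b) For quadratic costs, $\cT$ is affine. Its linear part $\mQ$ satisfies $\mQ\mQ^\top\preceq\mI$, because $\cT$ is nonexpansive. Entry $j|i$ of $\cT(z)$ depends only on the entries held by $i$, so that the nonzero blocks of $\mQ$ lie in rows $j|i$ and columns $i|l$ with $j,l\in{\cal N}_i$.

This structure has two consequences. First, $U$ multiplies such a row by $U_i$ and such a column by $U_l$, so that $\E(U\mQ U)=\nu\mQ$. Second, $\mQ\mQ^\top$ only couples entries that are updated by the same node, so that $\E(U\mQ\mQ^\top U)=\mu\mQ\mQ^\top$.

Put $M=\mI+\theta U(\mQ-\mI)$, $\alpha=\theta\mu-\theta^2\nu$ and $\beta=\theta^2\mu$. Expanding the product and completing the square, we obtain
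\begin{align*}
\E(MM^\top)&=(1-2\theta\mu+\beta)\mI+\alpha(\mQ+\mQ^\top)+\beta\mQ\mQ^\top\\
&=\rho\mI+\alpha(\mQ+\mI)(\mQ+\mI)^\top+(\alpha-\beta)(\mI-\mQ\mQ^\top)\;\succeq\;\rho\mI,
\end{align*}
where the last step uses that $\alpha\geq\beta>0$ by assumption.

Given the schedule, $Z^{(k)}$ equals $M_k\cdots M_1Z^{(0)}$ plus a constant, where the $M_t$ are independent copies of $M$. Hence,
\[
\Cov(Z^{(k)})\succeq\sigma^2\,\E\big(M_k\cdots M_1M_1^\top\cdots M_k^\top\big)\succeq\sigma^2\rho^k\mI,
\]
by taking the expectations over $M_1,\ldots,M_k$ in turn.
\end{proof}

The random schedule keeps transferring part of this noise into $\Psi^\perp$, which leads to our main result.

\begin{theorem}\label{thm:main}
Let the schedule be uniform. For $r\geq0$ define
\begin{align*}
a_k(r)&=1+2\theta^2(\mu-\nu)\sum_{t=0}^{k-1}r^t,\\
b_k(r)&=\lambda^{2k}+2\theta^2(\mu+\nu-2\mu^2)\sum_{t=0}^{k-1}\lambda^{2(k-1-t)}r^t,
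\end{align*}
and consider the inequality
\begin{equation}
\Cov\big(Z^{(k)}_{\Psi^\perp}\big)\succeq\sigma^2\big(a_k(r)\,\Pi_++b_k(r)\,\Pi_-\big),\qquad k\geq0.
\label{eq:main}
\end{equation}
\begin{itemize}
\item[\rm a)] For CCP costs and independent initial entries, \eqref{eq:main} holds with $r=\omega$.
\item[\rm b)] For quadratic costs and $\theta(\mu+\nu)\leq\mu$, \eqref{eq:main} holds with $r=\rho$. Moreover, $b_k(\rho)=\rho^k$.
\item[\rm c)] The bound in {\rm b)} is best possible on every graph and for every $k$. It is attained when each $f_i$ is the indicator function of $\{0\}$, and it is approached as $c\to0$ by average consensus, $f_i(x_i)=\frac12\|x_i-s_i\|^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\tilde U=U^{(k+1)}-\mu\mI$ and $\bar{\rm M}=\mI+\theta\mu(\mP-\mI)$. By Lemma~\ref{lem:basic}\,a) and b), projecting \eqref{eq:z} onto $\Psi^\perp$ removes the primal variable:
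\[
Z^{(k+1)}_{\Psi^\perp}=\bar{\rm M}Z^{(k)}_{\Psi^\perp}+\theta\,\Pi\tilde U(\mP-\mI)Z^{(k)}.
\]
Since $\tilde U$ has zero mean and is independent of $Z^{(k)}$, the two terms are uncorrelated. With $V_k=\Cov(Z^{(k)}_{\Psi^\perp})$ we thus have
\begin{equation}
V_{k+1}=\bar{\rm M}V_k\bar{\rm M}+\theta^2\,\Pi\,\E\big(\tilde U\,\Gamma_k\tilde U\big)\Pi,\qquad
\Gamma_k=(\mP-\mI)\,\E\big(Z^{(k)}Z^{(k)\top}\big)(\mP-\mI).
\label{eq:rec}
\end{equation}
Lemma~\ref{lem:floor} and $(\mP-\mI)^2=2(\mI-\mP)$ give
\begin{equation}
\Gamma_k\succeq2\sigma^2r^k(\mI-\mP),
\label{eq:gamma}
\end{equation}
with $r=\omega$ in case a) and $r=\rho$ in case b). Furthermore, $\E(\tilde U^2)=(\mu-\mu^2)\mI$ and $\E(\tilde U\mP\tilde U)=(\nu-\mu^2)\mP$. Substitution into \eqref{eq:rec} yields
\[
V_{k+1}\succeq\bar{\rm M}V_k\bar{\rm M}+2\theta^2\sigma^2r^k\big((\mu-\nu)\Pi_++(\mu+\nu-2\mu^2)\Pi_-\big).
\]
The matrix $\bar{\rm M}$ acts as $1$ on $\Psi_+$ and as $\lambda$ on $\Psi_-$, and $V_0=\sigma^2(\Pi_++\Pi_-)$. Hence \eqref{eq:main} follows by induction. The identity $b_k(\rho)=\rho^k$ follows from $\rho=\lambda^2+2\theta^2(\mu+\nu-2\mu^2)$.

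For c), the indicator costs give $x^{(k)}=0$. Each iteration then multiplies $Z_{i|j}-Z_{j|i}$ by $1-\theta U_i-\theta U_j$, and the differences on distinct edges remain uncorrelated with zero mean. Thus \eqref{eq:gamma} is an equality with $r=\rho$, and so is \eqref{eq:main}.

For average consensus we have
\[
2cx_i^{(k+1)}=\frac{2c}{1+cd_i}\big(s_i-(\mC^\top z^{(k)})_i\big).
\]
For each of the finitely many schedules of length $k$, the affine map $Z^{(0)}\mapsto Z^{(k)}$ therefore tends to that of the indicator costs as $c\to0$. The covariances converge accordingly.
\end{proof}

Dropping the sums in $a_k$ and $b_k$ and keeping only the diagonal gives back \eqref{eq:old}. Both sums have nonnegative coefficients, since $\nu\leq\mu$ and $\mu+\nu-2\mu^2=\frac12\Var(U_i+U_j)$. For $k\geq1$ we have $a_k>1$ unless $\nu=\mu$, that is, unless all nodes are always activated together.

For asynchronous schemes the limiting gain depends on $\theta$ only. Define
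\begin{equation}
\kappa=1+\frac{2\theta^2}{1+\tau}=\frac{(1+\theta)^2}{1+2\theta-\theta^2}\in(1,2].
\end{equation}

\begin{corollary}\label{cor:async}
For a uniform asynchronous schedule,
\[
\lim_{k\to\infty}a_k(\omega)=\kappa,\qquad\lim_{k\to\infty}a_k(\rho)=\frac{2}{2-\theta},\qquad\text{and}\qquad\kappa>0.95\cdot\frac{2}{2-\theta}.
\]
For $\theta=1$ the two bounds coincide. In that case, under the assumptions of Theorem~\ref{thm:main}\,{\rm a)} or {\rm b)}, the trace of $\Cov(Z^{(k)}_{\Psi^\perp})$ is at least that of synchronous PDMM with $\theta=1$ at every iteration.
\end{corollary}

\begin{proof}
For $\nu=0$ we have $1-\omega=\mu(1+\tau)$ and $1-\rho=2\mu\tau$, which gives the limits. Their ratio is $1-\theta(1-\theta)^2/(2+2\tau)$. It exceeds $0.95$ if and only if $1-8\theta+19\theta^2-10\theta^3>0$. On $[0,1]$ this polynomial has minimum $19/675$, attained at $\theta=4/15$.

For $\theta=1$ we have $\omega=\rho=1-2\mu\in[0,1)$, so that $a_k=2-\rho^k$ and $b_k=\rho^k$. By Lemma~\ref{lem:basic}\,a),
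\[
a_k\dim\Psi_++b_k\dim\Psi_-\geq\dim\Psi_++\dim\Psi_-.\qedhere
\]
\end{proof}

\subsection{Non-uniform update probabilities}
\label{sec:nonuniform}

Now let node $i$ be active with an arbitrary probability $p_i>0$, and put $\mD=\E(U)$. The recursion \eqref{eq:rec} is no longer available, but its part in $\Psi_+$ can be restored by weighting with $\mD^{-1}$.

\begin{theorem}\label{thm:nonuniform}
Let the schedule be asynchronous, the costs CCP, and the initial entries independent.
\begin{itemize}
\item[\rm a)] For every $h\in\Psi_+$, the sequence $h^\top\mD^{-1}Z^{(k)}$ is a martingale, and
\[
\lim_{k\to\infty}\Var\big(h^\top\mD^{-1}Z^{(k)}\big)\geq\kappa\sigma^2\|\Pi_+\mD^{-1}h\|^2.
\]
\item[\rm b)] If the costs are differentiable and strictly convex, and $Z^{(k)}$ converges almost surely to a fixed point $Z^{(\infty)}$ of $\cT$, then $\Cov(Z^{(\infty)})\succeq\kappa\sigma^2\Pi_+$.
\end{itemize}
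\end{theorem}

\begin{proof}
a) By Lemma~\ref{lem:basic}\,b), the increment of the sequence is $\theta G^\top Z^{(k)}$, where $G=(\mP-\mI)U^{(k+1)}\mD^{-1}h$ is independent of the past. Its entries are
\[
G_{i|j}=\Big(\frac{U_i}{p_i}-\frac{U_j}{p_j}\Big)h_{i|j}.
\]
Hence $\E(G)=0$, which proves the martingale property. Since $U_iU_j=0$, we also have $\E\|G_{i|j}\|^2=(p_i^{-1}+p_j^{-1})\|h_{i|j}\|^2$ and $\omega_{i|j}=1-p_i-\tau p_j$.

The variances of martingale increments add up. Applying Lemma~\ref{lem:floor}\,a) to each of them and summing the geometric series, we find that the limit is at least $\sigma^2\sum_{(i,j)\in{\cal E}}\gamma_{ij}\|h_{i|j}\|^2$. Here each edge is counted once and, with $u=1/p_i$ and $v=1/p_j$,
\[
\gamma_{ij}=u^2+v^2+\theta^2(u+v)\Big(\frac{1}{p_i+\tau p_j}+\frac{1}{p_j+\tau p_i}\Big).
\]
The last bracket is at least $4/((1+\tau)(p_i+p_j))$, and $(u+v)/(p_i+p_j)=uv$. Therefore
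\[
\gamma_{ij}\geq u^2+v^2+2(\kappa-1)uv=\frac\kappa2(u+v)^2+\Big(1-\frac\kappa2\Big)(u-v)^2\geq\frac\kappa2(u+v)^2.
\]
Summing over the edges, we obtain
\[
\sum_{(i,j)\in{\cal E}}\gamma_{ij}\|h_{i|j}\|^2\geq\kappa\,\big\|\tfrac12(\mI+\mP)\mD^{-1}h\big\|^2\geq\kappa\|\Pi_+\mD^{-1}h\|^2.
\]

b) At a fixed point we have $z_{j|i}=z_{i|j}+2c\mA_{ij}x_i$ in both directions of every edge, so that all $x_i$ are equal. Summing the optimality conditions of \eqref{eq:x} over the nodes shows that their common value is the unique minimiser of $\sum_if_i$. This determines $(\mP-\mI)z$ and, by differentiability, $\mC^\top z$. Hence $Z^{(\infty)}\in z^*+\Psi_+$ for a deterministic fixed point $z^*$.

Next, we use the weighted norm $\|z\|_{\mD^{-1}}^2=z^\top\mD^{-1}z$, as in \cite{iutzeler}. With $\cT_\theta=(1-\theta)\mI+\theta\cT$, averaging over $U^{(k+1)}$ gives
\[
\E\|Z^{(k+1)}-z^*\|^2_{\mD^{-1}}-\E\|Z^{(k)}-z^*\|^2_{\mD^{-1}}=\E\|\cT_\theta(Z^{(k)})-z^*\|^2-\E\|Z^{(k)}-z^*\|^2\leq0.
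\]
The martingales in a) are thus bounded in mean square, and converge in mean square to $h^\top\mD^{-1}Z^{(\infty)}$.

Given a vector $y$, choose $h\in\Psi_+$ such that $\Pi_+\mD^{-1}h=\Pi_+y$. This is possible because $\Pi_+\mD^{-1}$ is positive definite on $\Psi_+$. Then $(y-\mD^{-1}h)^\top Z^{(\infty)}$ is constant, and a) gives $\Var(y^\top Z^{(\infty)})\geq\kappa\sigma^2\|\Pi_+y\|^2$.
\end{proof}

\subsection{Arbitrary schedules}

For Gaussian initialisation, no statistical model of the schedule is needed. Let ${\cal H}_k$ contain the schedule, the primal iterates and the increments up to iteration $k$, together with any external randomness independent of $Z^{(0)}$.

\begin{theorem}\label{thm:any}
Let the costs be CCP and $Z^{(0)}$ Gaussian.
\begin{itemize}
\item[\rm a)] If each $U^{(k+1)}$ is a function of ${\cal H}_k$, not necessarily node-wise, then $\Cov(Z^{(k)}\,|\,{\cal H}_k)\succeq\sigma^2\Pi_+$ for all $k$.
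\item[\rm b)] If $\theta=1$ and the schedule is deterministic and asynchronous, then $\Cov(Z^{(k)})\succeq2\sigma^2\Pi_+$ once every node has been active.
\end{itemize}
Neither constant can be improved when $\Psi_+\neq\{0\}$.
\end{theorem}

\begin{proof}
For a), apply Lemma~\ref{lem:basic}\,c) with $Y=\Pi_+Z^{(0)}$. The costs do not change, as $\mC^\top Y=0$. By induction, ${\cal H}_k$ and $Z^{(k)}-Y$ are functions of $Z^{(0)}-Y$ and the external randomness. They are therefore independent of $Y$, which has covariance $\sigma^2\Pi_+$.

For b), Lemma~\ref{lem:basic}\,d) allows us to start from $\hat Z^{(0)}$, which is Gaussian with covariance $\sigma^2(\mI+\mP)$. The vector $Y=\Pi_+\hat Z^{(0)}$ has covariance $2\sigma^2\Pi_+$ and is independent of $\hat Z^{(0)}-Y$, so that the same argument applies.

Finally, synchronous updates give $\Pi_+Z^{(k)}=\Pi_+Z^{(0)}$, and the indicator costs of Theorem~\ref{thm:main}\,c) give $Z^{(k)}=\hat Z^{(0)}$ in b).
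\end{proof}

\subsection{Information loss}
\label{sec:info}

A large variance does not in itself imply privacy, since the adversary may be able to subtract part of the noise. We therefore turn to the complete view. Let
\[
f_i(x_i)=g_i(x_i)-s_i^\top x_i,
\]
where the CCP functions $g_i$ are public. This covers averaging, and regression with public features and private responses. Some restriction of this kind is needed, because differences of local gradients are revealed \cite{yu}.

Let $Z^{(0)}$ be Gaussian, and let the data $S$ have any distribution independent of $Z^{(0)}$. Denote by $\mL_h$ the Laplacian of the subgraph induced by ${\cal V}_h$, acting on each of the $q$ coordinates. We compare the view with the single release
\[
{\cal R}_v=\big(S_{{\cal V}_c},\;S_{{\cal V}_h}+N\big),
\]
where $N$ is independent of $S$ and Gaussian with zero mean and covariance $v\mL_h$. This is the masking mechanism studied in \cite{gupta}. For synchronous PDMM, related reductions of the view appear in \cite{adqsp,yu}.

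\begin{theorem}\label{thm:info}
Let $i$ be an honest node.
\begin{itemize}
\item[\rm a)] For both message formats, $I(S_i;{\cal O}_k)\leq I(S_i;{\cal R}_{\sigma^2/2})$ for all $k$. This holds for every schedule, even if the adversary chooses it from the past view and independent randomness.
\end{itemize}
Assume in addition that all $g_j$ are differentiable and that the schedule is deterministic.
\begin{itemize}
\item[\rm b)] With increments and ${\cal V}_c\neq\emptyset$, equality holds in {\rm a)} once every link has been used in both directions. With synchronous broadcasts, equality holds for $k\geq2$.
\item[\rm c)] With asynchronous broadcasts and $\theta=1$, we have $I(S_i;{\cal O}_k)=I(S_i;{\cal R}_{\sigma^2})$ once every node has been active.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $Y=\frac12(\mI+\mP)Z^{(0)}$ on the honest edges and $Y=0$ elsewhere. Put $\tilde Z^{(t)}=Z^{(t)}-Y$ and $\tilde S=S-\mC^\top Y$. The vectors $S$, $Y$ and $\tilde Z^{(0)}$ are independent. Moreover, $\mC^\top Y$ vanishes on ${\cal V}_c$ and has covariance $\frac{\sigma^2}{2}\mL_h$ on ${\cal V}_h$. Hence $(S,\tilde S)$ is distributed as $(S,{\cal R}_{\sigma^2/2})$.

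By Lemma~\ref{lem:basic}\,c) and induction, the run with data $\tilde S$ and initialisation $\tilde Z^{(0)}$ produces the same schedule and the same view. The data-processing inequality then gives
\[
I(S_i;{\cal O}_k)\leq I(S_i;\tilde S,\tilde Z^{(0)})=I(S_i;\tilde S).
\]

b) It suffices to recover $\tilde s$ from the view. The optimality condition of \eqref{eq:x} at node $j$ is
\begin{equation}
\nabla g_j\big(x_j^{(t+1)}\big)+cd_jx_j^{(t+1)}=\tilde s_j-\big(\mC^\top\tilde z^{(t)}\big)_j,
\label{eq:opt}
\end{equation}
and its left-hand side is an injective function of $x_j^{(t+1)}$.

With increments, the adversary knows $z^{(t)}-z^{(0)}$ for all $t\leq k$. Call node $j$ \emph{exposed} if the adversary can compute $\tilde s_j-(\mC^\top\tilde z^{(0)})_j$. By \eqref{eq:opt}, one primal iterate of a node exposes it, and all primal iterates of an exposed node up to iteration $k$ are known. A message from $j$ to $l$ reveals
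\[
z^{(0)}_{j|l}-z^{(0)}_{l|j}+2c\mA_{jl}x_j^{(t+1)}.
\]
If $j$ is exposed, this gives $z^{(0)}_{j|l}-z^{(0)}_{l|j}$, after which a message from $l$ to $j$ exposes $l$. The corrupt nodes are exposed and ${\cal G}$ is connected. Hence all nodes are exposed and all these differences are known. On an honest edge, $\tilde z^{(0)}_{j|l}$ is half the difference, and on the other edges it is part of the view. This determines $\tilde s$.

With synchronous broadcasts, subtracting \eqref{eq:opt} for $t=0$ and $t=1$ reveals $\mC^\top(\tilde z^{(1)}-\tilde z^{(0)})$. By \eqref{eq:z}, it thus reveals $\mC^\top(\mP-\mI)\tilde z^{(0)}$. On the honest edges we have $(\mP-\mI)\tilde z^{(0)}=-2\tilde z^{(0)}$, and the other entries are known. This gives $\mC^\top\tilde z^{(0)}$, and \eqref{eq:opt} gives $\tilde s$.

c) By Lemma~\ref{lem:basic}\,d), the broadcasts are those of the run started from $\hat Z^{(0)}$. Apply Lemma~\ref{lem:basic}\,c) to this run, with $Y=\hat Z^{(0)}$ on the honest edges and $Y=0$ elsewhere. Now $\mC^\top Y$ has covariance $\sigma^2\mL_h$ on ${\cal V}_h$, and $\tilde Z^{(0)}=\hat Z^{(0)}-Y$ vanishes on the honest edges.

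The view is therefore a function of $\tilde S=S-\mC^\top Y$ and the initial values on the remaining edges, which are independent of $(S,Y)$. Conversely, the adversary knows $\tilde z^{(0)}$, computes $\tilde z^{(t)}$ from the broadcasts, and obtains $\tilde s$ from \eqref{eq:opt}.
\end{proof}

Hence, in the setting of b), the additional variance of Theorem~\ref{thm:main} does not reduce the information loss. In the setting of c) it does, and the gain is exactly a factor two in $\sigma^2$.

The bound in a) also extends to lossy links, which are excluded in \cite{jlh}. Let node $i$ send $z^{(k)}_{i|j}+2c\mA_{ij}x_i^{(k+1)}-z^{(0)}_{j|i}$, which is a masked version of the packet used in \cite{bastianello}. Node $j$ can carry out \eqref{eq:z} from this message alone, so that a lost packet is merely a zero in $U^{(k+1)}$. The message is invariant under the shift of Lemma~\ref{lem:basic}\,c). The proof of a) therefore applies unchanged, provided the losses are chosen in the same way as the schedule.

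\section{Numerical results}

To illustrate the size of the gain, we evaluate the closed-form expressions; no simulations are involved. Table~\ref{tab:gain} shows the coefficient of $\sigma^2\Pi_+$ for a network of ten nodes, one of which is activated uniformly at random in each iteration. Most of the gain is obtained after one activation per node on average.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|cc|cc}
 & bound \eqref{eq:old} & \multicolumn{2}{c|}{CCP costs} & \multicolumn{2}{c}{quadratic costs (optimal)}\\
$\theta$ & all $k$ & $k=10$ & $k\to\infty$ & $k=10$ & $k\to\infty$\\ \hline
$1$ & $1$ & $1.893$ & $2$ & $1.893$ & $2$\\
$0.8$ & $1$ & $1.579$ & $1.653$ & $1.588$ & $1.667$\\
$0.5$ & $1$ & $1.244$ & $1.286$ & $1.268$ & $1.333$
\end{tabular}
\caption{The coefficient $a_k$ for $\mu=0.1$ and $\nu=0$.}
\label{tab:gain}
\end{table}

For i.i.d.\ scalar Gaussian data of unit variance, the covariance of $S_{{\cal V}_h}$ given ${\cal R}_v$ is $\mI-(\mI+v\mL_h)^{-1}$, so that
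\[
I(S_i;{\cal R}_v)=-\tfrac12\log_2\Big(1-\big[(\mI+v\mL_h)^{-1}\big]_{ii}\Big).
\]
For an honest component of two nodes this equals $\frac12\log_2(2+1/v)$. With $\sigma^2=1$, the loss over a complete run is $1$ bit for increments and for synchronous broadcasts. For asynchronous broadcasts with $\theta=1$ it is $0.79$ bit. As $\sigma^2\to\infty$, both tend to the $0.5$ bit that is revealed by the sum of the two data values.

\section{Conclusion}

In this paper we determined how much of the initial noise survives in asynchronous PDMM. For quadratic costs we found the optimal bound, which in the limit improves on the previous one by a factor $2/(2-\theta)$. For general convex costs we obtained the factor $(1+\theta)^2/(1+2\theta-\theta^2)$, also for unequal activation probabilities. The optimal factor for non-quadratic costs and $\theta<1$ remains open, within a margin of $5\%$. For data that enter the costs linearly, we showed that no schedule leaks more than the synchronous one does over a complete run. With increments, all schedules that use every link in both directions leak the same amount, whereas asynchronous broadcasts with $\theta=1$ halve the required noise variance.

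\end{document}
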